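# Tail Conditional Coverage for Time Series from $d+1/\alpha$ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for time series rest on tail conditional quantiles. A linear quantile learner with $d$ features needs about $d/\alpha$ observations to estimate a tail of probability $\alpha$. Yu, Zhu and Zhu (2026) propose to reduce tail noise by sharing information across quantile levels, but their theory is confined to central levels. We determine how much such sharing can achieve in the linear quantile model on a known feature domain. For every sub-exponential design, we find the minimax relative error of conditional coverage up to logarithmic factors. For every log-concave design, this error is at most $\sqrt{d/T}+(\alpha T)^{-1/4}$ up to logarithms, so the sample size needed falls from $d/\alpha$ to $d+1/\alpha$. No sparsity, smoothness across levels or parametric tail is assumed: the gain comes entirely from the fact that true quantiles do not cross. The intervals are nested, and under serial dependence the mixing time multiplies only the term $d$. Every method that does not use the feature domain remains at the classical rate, up to logarithms.

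## 1. Introduction

A prediction interval for a time series should miss with the prescribed probability given the current history. In risk management this probability $\alpha$ is small, and the relevant error is relative: a 1% bound that fails 2% of the time is wrong by a factor of two.

Sequential conformal methods pursue this goal by learning conditional quantiles of the next residual (Xu & Xie, 2023). Only about $\alpha T$ of $T$ observations fall in the tail. With $d$ features, quantile regression therefore has relative error of order $\sqrt{d/(\alpha T)}$, and it breaks down once there are fewer tail observations than features.

Yu, Zhu and Zhu (2026) single out two weaknesses of fitting each level separately: the tails are noisy, and the fitted quantiles cross. Their method, CQACP, treats the first by a Cornish–Fisher projection across levels and the second by a monotonicity constraint. Their guarantees concern levels bounded away from 0 and 1, and their coverage theorem assumes that the projected learner is consistent. This leaves open the question behind the method. *How much can the other levels tell us about the tail?*

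We answer this question for the linear quantile model, which underlies quantile autoregression. The second weakness turns out to contain the cure for the first. The gap between two true quantiles is an affine function that is nonnegative on the *whole* feature domain. In high dimension, there are very few such functions. One can therefore learn the $d$-dimensional location from all the data, and spend the rare tail observations on a correction whose complexity is only polylogarithmic in $d$.

Our contributions are as follows.

- **Method.** We give a sequential calibration procedure with nested intervals. Its calibration step needs no mixing condition, and its basic guarantee needs no conditional density.
- **Rate.** We show that relative conditional coverage error is governed by the entropy of the nonnegative affine functions. For log-concave designs, and for polyhedral domains with polynomially many facets, about $\tau d+1/\alpha$ observations suffice, where $\tau$ is the mixing time.
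- **Optimality.** We prove a matching lower bound for each design separately, already for independent data. We also prove that no method based on the sample alone, including CQACP with any base learner trained on that sample, obtains this gain uniformly over log-concave designs.

## 2. Background and Related Work

### 2.1. Conditional calibration

Barber and Pananjady (2025) and Zhai et al. (2026) analyze split conformal prediction under dependence. Xu and Xie (2023), Han and Lin (2026) and Yu et al. (2026) target coverage given the past. For a $d$-dimensional linear class and independent data, Gibbs et al. (2025) obtain weighted coverage with error of order $d/T$. Duchi (2025) obtains sample-conditional errors of order $\sqrt{\alpha d/T}+d/T$, up to logarithms. Bai et al. (2021) show that quantile regression does undercover by order $d/T$. These errors are small relative to $\alpha$ only when $T\gg d/\alpha$.

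### 2.2. Tail quantiles and crossing

Extremal quantile regression reaches far levels through assumptions on the tail shape (Chernozhukov, 2005; Wang et al., 2012). Crossing is usually treated as a separate issue. In fixed dimension, rearrangement and non-crossing constraints leave the first-order behavior of a correctly specified estimator unchanged (Chernozhukov et al., 2010; Bondell et al., 2010).

It is known that non-crossing restricts the coefficients (Koenker & Xiao, 2006; Yang & Tokdar, 2017; Ando et al., 2026). The closest idea to ours is due to Szendrei et al. (2024), who identify non-crossing constraints on a box with fused-lasso shrinkage across levels. Sign constraints similarly regularize least squares (Slawski & Hein, 2013). These works do not give the sample complexity of tail coverage.

### 2.3. Tools from other areas

Our log-concave bound uses the Gaussian comparison theorem of Bizeul and Klartag (2025). Our update combines probabilistic bisection (Horstein, 1963; Nowak, 2011) with the expert-specific learning rates of Gaillard et al. (2014), and is related to multivalid prediction (Bastani et al., 2022). Describing a minimax rate by an entropy equation is classical; see Yang and Barron (1999).

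## 3. Problem Setup

Let $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ be strictly stationary. The features may include lags and exogenous variables. Let $\mathcal F_{t-1}$ be generated by $X_t$ and all earlier observations. Write $F_t$ and $Q_t$ for the distribution and quantile functions of $Y_t$ given $\mathcal F_{t-1}$. We work in the model
$$Q_t(p)=m(X_t)+R(p\mid X_t),\qquad 0<p<1, \tag{1}$$
where $m(X_t)$ is the conditional mean and each $R(p\mid\cdot)$ is affine. When $m$ is also affine, this is the usual linear quantile model. Put $\sigma^2=\mathbb E(Y_t-m(X_t))^2$.

The features lie in a known closed convex set $K$, and $p\mapsto R(p\mid x)$ is nondecreasing for each $x\in K$. If $K$ is the closed convex hull of the support of $X_t$, this follows from (1) and is not an extra assumption.

Let $\alpha(p)=\min\{p,1-p\}$. The *relative conditional coverage error* of a threshold $q$ at level $p$ is
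$$e_t(q,p)=\frac{|F_t(q)-p|}{\alpha(p)}.$$
The interval $\widehat C_\alpha=(\widehat Q(\alpha/2),\widehat Q(1-\alpha/2)]$ has conditional miscoverage within $\alpha\epsilon$ of $\alpha$ whenever its two endpoint errors are at most $\epsilon$.

If $F_t$ has atoms, even the true quantile can have a large error $e_t$. We therefore also use
$$\bar e_t(q,p)=\min\Big\{e_t(q,p),\ \frac{|q-Q_t(p)|}{W_{\alpha(p)}}\Big\},\qquad W_\alpha=\sigma+\mathbb E\big[Q_t(1-\tfrac\alpha2)-Q_t(\tfrac\alpha2)\big].$$
This loss is small when the endpoint either has the right coverage or is close to the oracle endpoint on the scale $W_\alpha$.

For a function $g$ of the features, $\|g\|_2$ is the $L^2$ norm of $g(X_t)$, and $\|g\|_{\psi_1}=\inf\{c>0:\mathbb E\exp(|g(X_t)|/c)\le2\}$.

## 4. Cone-Adjusted Quantile Calibration

### 4.1. The cone of quantile gaps

Define
$$\mathcal H=\{h\text{ affine}:\ h\ge0\text{ on }K,\ \mathbb Eh(X_t)\le1\}.$$
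Let $H(\eta)$ be the logarithm of the smallest size of an $\eta$-net of $\mathcal H$ in $\|\cdot\|_2$, with centers in $\mathcal H$. The *tail radius* is
$$\delta_T(\alpha)=\inf\{\eta>0:\ 1+H(\eta)\le\alpha T\eta^2\}. \tag{2}$$
These objects depend only on $K$ and the first two moments of $X_t$, which we take as known.

Each $R(p\mid\cdot)$ is a multiple of a difference of two elements of $\mathcal H$ (Lemma A.1). Given a point predictor $\widehat f$, we accordingly use the candidate thresholds
$$q_j=\widehat f+2^i(h-h'),\qquad j=(i,b,h,h'),\quad i\in\mathbb Z,\quad b\in\{1,2,\dots\},\quad h,h'\in\mathcal N_b,$$
where $\mathcal N_b$ is a smallest $2^{-b}$-net. Candidate $j$ has prior weight
$$\pi_j=\big[8(1+|i|)^2b^2|\mathcal N_b|^2\big]^{-1}.$$
These weights sum to less than $1/2$. We add a *safe candidate* with prior weight $1/2$, equal to $+\infty$ if $p\ge1/2$ and to $-\infty$ otherwise.

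### 4.2. Weighted-median calibration

Fix $p$ and let $n=\lfloor T/2\rfloor$. Set $c_j=\log(1/\pi_j)$ and
$$\lambda_j=\min\Big\{\tfrac14,\sqrt{c_j/(n\alpha(p))}\Big\},$$
except that the safe candidate has $\lambda_j=1/4$. The weights $w_j$ start at $\pi_j$.

At time $t$, let $\widehat q_t(p)$ be the smallest median of the values $q_j(X_t)$ under the masses $\lambda_jw_j$. Set $s_{j,t}=1$ for candidates above this median and $s_{j,t}=-1$ for those below. Give tied candidates a common value $s_{j,t}\in[-1,1]$ such that
$$\sum_j\lambda_jw_js_{j,t}=0. \tag{3}$$
This is possible because neither side of a median carries more than half the mass. After observing $Y_t$, update
$$w_j\leftarrow w_j(1+\lambda_js_{j,t}\xi_t),\qquad \xi_t=p-\mathbf 1\{Y_t\le\widehat q_t(p)\}. \tag{4}$$

### 4.3. Monotonicity and nested intervals

Let $J=\lceil\log_2T\rceil$ and $\mathcal A=\{k2^{-J}:0<k<2^J\}$. Put $\widehat Q(0)=-\infty$ and $\widehat Q(1)=+\infty$. For $g=1,\dots,J$ in turn, and each $p=k2^{-g}\in(0,1)$ with $k$ odd, set
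$$\widehat Q(p)=\min\Big\{\max\big\{\widehat q_t(p),\widehat Q(p-2^{-g})\big\},\ \widehat Q(p+2^{-g})\Big\}. \tag{5}$$
The resulting curve is nondecreasing, so the intervals $\widehat C_\alpha$ are nested.

**Algorithm 1.**

**Input:** observations up to time $T$, the feature $X_{T+1}$, a predictor $\widehat f$ and the nets $\mathcal N_b$.

1. Draw $N$ uniformly from $\{0,\dots,n-1\}$.
2. For each $p\in\mathcal A$, run (3)–(4) on the last $N$ observations and compute $\widehat q_{T+1}(p)$.
3. Apply (5) and return $\widehat Q$.

The random start only converts a time average into a guarantee at time $T+1$. Theorem 5.1 holds equally for the average loss of a deterministic online run of length $n$.

## 5. Theoretical Analysis

We first bound the calibration error by the tail radius and show that this radius is nearly dimension-free. We then account for fitting the point predictor and prove optimality.

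Assumption 1 is the model of Section 3 with finite variance. Assumption 2 says that affine functions of the features are sub-exponential with a constant $\kappa$. Assumption 3 bounds the conditional density from above near the target quantile, with a constant $\Gamma$. Appendix A states them in full and gives all proofs.

Throughout, $c$ and $C$ are positive universal constants, and $A\lesssim B$ means $A\le C(\kappa\log T)^CB$. We take $T\ge C$ and $1\le d\le T$. In the upper bounds, $p\in\mathcal A$, $\alpha=\alpha(p)\ge1/T$ and $t=T+1$.

**Theorem 5.1** (Calibration without mixing). *Let Assumptions 1–2 hold. Let $\widehat f$ be any fixed predictor and $\rho=\|\widehat f-m\|_{\psi_1}$. Then*
$$\mathbb E\,\bar e_t(\widehat Q(p),p)\lesssim\min\Big\{1,\ \frac{\rho}{W_\alpha}+\delta_T(\alpha)\Big\}.$$
*If Assumption 3 also holds, then $\mathbb E\,e_t(\widehat Q(p),p)$ satisfies the same bound multiplied by $\Gamma$.*

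The mean may be nonlinear, and the process need not be ergodic. The algorithm does not know $\rho$, $W_\alpha$ or $\Gamma$. An infinite endpoint has loss at least one, so its probability obeys the same bound.

**Theorem 5.2** (Dimension-free tail radius). *Suppose that $X_t$ has a log-concave density, or that Assumption 2 holds and $K$ is a polyhedron with at most $T^2$ facets. Then*
$$\delta_T(\alpha)\lesssim\min\Big\{\sqrt{\frac d{\alpha T}},\ (\alpha T)^{-1/4}\Big\}.$$
*In the log-concave case, Assumption 2 holds with $\kappa\le C$. If $K$ is a cube and $X_t$ is uniform on it, the reverse inequality holds up to a universal constant.*

Let $\beta(\cdot)$ denote the $\beta$-mixing coefficients of $(X_t,Y_t)$.

**Theorem 5.3** (Tail conditional coverage). *Let Assumptions 1–2 hold with $m$ affine, and let $\beta(\tau)\le T^{-3}$. Fit $\widehat f$ by least squares on the observations at times $1,1+\tau,\dots,1+(k-1)\tau$, where $k=\lfloor T/(2\tau)\rfloor$. Then*
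$$\mathbb E\,\bar e_t(\widehat Q(p),p)\lesssim\sqrt{\frac{\tau d}T}+\delta_T(\alpha).$$
*If Assumption 3 also holds, then $\mathbb E\,e_t(\widehat Q(p),p)$ satisfies the same bound multiplied by $\Gamma$.*

For the designs of Theorem 5.2, this gives
$$\mathbb E\,\frac{|F_t(\widehat Q(p))-p|}{\alpha}\lesssim\Gamma\Bigg(\underbrace{\sqrt{\frac{\tau d}T}}_{\text{no }\alpha}+\underbrace{\frac1{(\alpha T)^{1/4}}}_{\text{no }d,\ \text{no }\tau}\Bigg).$$
The costs of dimension and rarity now add. It matters that $\tau$ is absent from the second term. A vector of $d$ lags typically has $\tau\ge d$, so thinning the calibration data would erase the gain.

**Theorem 5.4** (Optimality). *Let $1/T\le\alpha\le1/2$ and $p=1-\alpha$. Consider i.i.d. models with $m$ affine that satisfy Assumptions 1–3 with $\Gamma=C\log T$. Let $\widehat q$ be any possibly randomized function of the $T$ observations and $X_{T+1}$.*

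*(i) Fix any domain and feature law satisfying Assumption 2, both known to the estimator. Over the models with this design,*
$$\sup\mathbb E\,e_t(\widehat q,p)\ \ge\ \sup\mathbb E\,\bar e_t(\widehat q,p)\ \gtrsim\ \sqrt{\frac dT}+\delta_T(\alpha).$$

*(ii) Over the models whose features are uniform on a convex polytope $K$ that is not given to the estimator,*
$$\sup\mathbb E\,e_t(\widehat q,p)\ge c\min\Big\{\sqrt{\frac d{\alpha T}},\ \frac1{\sqrt{\log T}}\Big\}.$$

Part (i) and Theorem 5.3 identify the minimax rate for each design, up to factors polynomial in $\kappa\log T$. Part (ii) applies to quantile regression, rearrangement, Cornish–Fisher projection of any order, and non-crossing constraints imposed at the observed features. For example, let $d$ and $1/\alpha$ both be of order $\sqrt T$. Each of those methods has worst-case relative error at least $c/\sqrt{\log T}$. Given the domain and feature moments, Algorithm 1 attains $T^{-1/8}$ up to logarithms on the same models.

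## 6. Conclusion

Sharing information across quantile levels can change the rate at which tails are learned. In the linear quantile model, the size of the gain is set by the entropy of the nonnegative affine functions on the feature domain. For every log-concave design, it replaces $d/\alpha$ by $d+1/\alpha$ up to logarithms.

The result is statistical: we claim no computational efficiency for the nets and report no experiments. It also relies on linearity at all levels and on knowledge of the domain. Theorem 5.4(ii) shows that the latter cannot be dropped. A polynomial-time procedure with the same guarantees is a natural next step.

## References

- Ando, T., Hoshino, T., and Tsay, R. Quantile vector autoregression without crossing. arXiv:2601.04663, 2026.
- Bai, Y., Mei, S., Wang, H., and Xiong, C. Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*, 2021.
- Barber, R. F. and Pananjady, A. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.
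- Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R., and Roth, A. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.
- Bizeul, P. and Klartag, B. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.
- Bondell, H., Reich, B., and Wang, H. Noncrossing quantile regression curve estimation. *Biometrika*, 2010.
- Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- Chernozhukov, V. Extremal quantile regression. *Ann. Statist.*, 2005.
- Chernozhukov, V., Fernández-Val, I., and Galichon, A. Quantile and probability curves without crossing. *Econometrica*, 2010.
- Duchi, J. A few observations on sample-conditional coverage in conformal prediction. Preprint, 2025.
- Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. *COLT*, 2014.
- Gibbs, I., Cherian, J., and Candès, E. Conformal prediction with conditional guarantees. *JRSS B*, 2025.
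- Han, R. and Lin, L.-H. State-matched sequence conformal prediction. arXiv:2610.19484, 2026.
- Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.
- Koenker, R. and Xiao, Z. Quantile autoregression. *JASA*, 2006.
- Nowak, R. The geometry of generalized binary search. *IEEE Trans. Inf. Theory*, 2011.
- Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.
- Slawski, M. and Hein, M. Non-negative least squares for high-dimensional linear models. *Electron. J. Stat.*, 2013.
- Szendrei, T., Bhattacharjee, A., and Schaffer, M. Fused LASSO as non-crossing quantile regression. Preprint, 2024.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, H., Li, D., and He, X. Estimation of high conditional quantiles for heavy-tailed distributions. *JASA*, 2012.
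- Xu, C. and Xie, Y. Sequential predictive conformal inference for time series. *ICML*, 2023.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- Yang, Y. and Tokdar, S. Joint estimation of quantile planes over arbitrary predictor spaces. *JASA*, 2017.
- Yu, C., Zhu, Z., and Zhu, K. Conditional quantile adjusted conformal prediction for time series. *ICML*, 2026.
- Zhai, P. S., Cheng, M., and Wu, W. B. Valid and efficient split conformal regression for time series. arXiv:2609.33866, 2026.

# A. Proof

## A.1. Assumptions

**Assumption 1** (Non-crossing linear quantiles). The process is strictly stationary and satisfies (1). Each $R(p\mid\cdot)$ is affine, $R(\cdot\mid x)$ is nondecreasing for $x\in K$, and $0<\sigma<\infty$. At the level considered, $|\log W_\alpha|\le T$.

The last condition concerns only the units of $Y_t$. It bounds the cost of adapting to the unknown scale.

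**Assumption 2** (Sub-exponential design). The vector $X_t$ lies in $K$ almost surely and has a finite, nonsingular covariance. Every affine $g$ satisfies $\|g\|_{\psi_1}\le\kappa\,\mathbb E|g(X_t)|$.

This concerns only the marginal law of $X_t$. By Borell (1974), it holds with $\kappa\le C$ for every log-concave density. An example is the lag vector of a stationary linear process with i.i.d. log-concave innovations. Necessarily $\kappa\ge1$. Expanding the exponential gives, for affine $g$,
$$\|g\|_2\le2\kappa\,\mathbb E|g(X_t)|,\qquad \mathbb Eg(X_t)^4\le24\kappa^4\|g\|_2^4. \tag{6}$$
In particular, $\|h\|_2\le2\kappa$ on $\mathcal H$.

**Assumption 3** (Local density bound). For some $\Gamma\ge1$, almost surely $F_t$ is Lipschitz with constant $\Gamma\alpha/W_\alpha$ on $\{y:|y-Q_t(p)|\le W_\alpha/\Gamma\}$.

No lower bound on the density is required. For Gaussian, logistic or finite-variance Student noise, one may take $\Gamma$ of order $\log(1/\alpha)$.

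## A.2. Proof of Theorem 5.1

Write $W=W_\alpha$ and $\delta=\delta_T(\alpha)$. By (2), $\delta\ge(\alpha T)^{-1/2}$. For $r\in\mathbb R$, define
$$D_t^r(q,p)=e_t(q,p)\,\mathbf 1\{|q-Q_t(p)|>r\}.$$
Thus $D_t^r=e_t$ when $r<0$.

**Lemma A.1** (Quantiles are differences of gaps). *If $\alpha/2\le p'\le1-\alpha/2$, then $R(p'\mid\cdot)=h_+-h_-$ with $h_\pm\in W\mathcal H$.*

*Proof.* We have $\int_0^1\|R(u\mid\cdot)\|_2^2\,du=\sigma^2$. Since the covariance is nonsingular, the coefficients of $R(u\mid\cdot)$ are integrable in $u$. Since $m$ is the conditional mean, $\int_0^1R(u\mid\cdot)\,du=0$. Put
$$h_+=\int_0^{p'}[R(p'\mid\cdot)-R(u\mid\cdot)]\,du,\qquad h_-=\int_{p'}^1[R(u\mid\cdot)-R(p'\mid\cdot)]\,du.$$
Both are affine and nonnegative on $K$, and their difference is $R(p'\mid\cdot)$. A median minimizes absolute deviation, so
$$\mathbb E(h_++h_-)(X_t)=\mathbb E|Y_t-Q_t(p')|\le\mathbb E|Y_t-m(X_t)|+\mathbb E|Q_t(\tfrac12)-Q_t(p')|\le W.\qquad\square$$

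**Lemma A.2** (Pathwise bounds). *Run (3)–(4) for $n$ steps at a level $p'$, and put $a=\alpha(p')$. Let $M_t=\mathbf 1\{Y_t>\widehat q_t\}$ if $p'\ge1/2$, and $M_t=\mathbf 1\{Y_t\le\widehat q_t\}$ otherwise. Then, for every finite candidate $j$,*
$$\sum_tM_t\le2na+4,\qquad \sum_ts_{j,t}\xi_t\le3\sqrt{nac_j}+5c_j.$$

*Proof.* By (3), the update preserves the total weight. The weights stay positive, so each stays at most one. Let $V=\sum_t\xi_t^2$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/4$ gives, for every candidate,
$$\sum_ts_{j,t}\xi_t\le c_j/\lambda_j+\lambda_jV. \tag{7}$$

For the safe candidate, $s_{j,t}\xi_t=M_t-a$ unless it ties with the median. In a tie, $M_t=0$ and $s_{j,t}\xi_t\ge-a$. Hence (7) gives $\sum_tM_t\le na+3+V/4$.

Also $V=\sum_t(M_t-a)^2\le\sum_tM_t+na/2$. Together these give $V\le2na+4$ and the first claim. For a finite candidate, $c_j\ge1$, $c_j/\lambda_j\le4c_j+\sqrt{nac_j}$ and $\lambda_jV\le2\sqrt{nac_j}+1$. Substituting in (7) gives the second claim. $\square$

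**Lemma A.3** (Error at one level). *Let $\alpha/2\le p'\le1-\alpha/2$ and $t=T+1$. Then $\mathbb Ee_t(\widehat q_t(p'),p')\le C$. Moreover, put*
$$L=\log(2T^2),\qquad \epsilon=2L(\rho/W+16\kappa\delta).$$
*If $\epsilon\le1$, then $\mathbb ED_t^{\epsilon W}(\widehat q_t(p'),p')\lesssim\delta$.*

*Proof.* By (1), $F_t$ is a function of $X_t$. By stationarity and the random start, each expectation therefore equals the average expected loss over a run at times $1,\dots,n$. We bound these averages.

Let $a=\alpha(p')$, so that $na\ge\alpha T/6\ge1/6$. We have $e_t\le1+\mathbb E[M_t\mid\mathcal F_{t-1}]/a$. The first claim follows from Lemma A.2.

Now suppose $\epsilon\le1$ and set $r=\epsilon W$. Choose integers $i$ and $b$ with $2W\le2^i<4W$ and $\delta<2^{-b}\le2\delta$. Then $b\ge1$. By Lemma A.1, both functions $R(p'\mid\cdot)\pm r/2$ lie in $2^i(\mathcal H-\mathcal H)$, because nonnegative constants can be added to $h_+$ or $h_-$. Replacing each element of $\mathcal H$ by its nearest net point gives candidates $q^\pm$ with
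$$\big\|q^\pm-\big(m+R(p'\mid\cdot)\pm r/2\big)\big\|_{\psi_1}\le\rho+2\kappa\,2^{i-b}\le\frac r{2L}.$$
By Markov's inequality, the event
$$G_t=\big\{Q_t(p')-r<q^-(X_t)<Q_t(p')<q^+(X_t)<Q_t(p')+r\big\}$$
has probability at least $1-2T^{-2}$. Since $|i|\le CT$ and $b\le\log_2T$, the common cost $c_*$ of these candidates satisfies
$$c_*\le2H(2^{-b})+C\log T\lesssim1+H(2^{-b})\le4\alpha T\delta^2.$$

Let $s_t^\pm$ be their signs, and put $\gamma_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]=p'-F_t(\widehat q_t)$. On $G_t$ there are two cases.

- If $\widehat q_t<Q_t(p')$, then $\gamma_t>0$ and $s_t^+=1$. If moreover $\widehat q_t<Q_t(p')-r$, then $s_t^-=1$.
- If $\widehat q_t\ge Q_t(p')$, then $\gamma_t\le0$ and $s_t^-=-1$. If moreover $\widehat q_t>Q_t(p')+r$, then $s_t^+=-1$.

All signs lie in $[-1,1]$, so in every case
$$2aD_t^r(\widehat q_t,p')\le(s_t^++s_t^-)\gamma_t+4\cdot\mathbf 1_{G_t^c}.$$
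The signs are $\mathcal F_{t-1}$-measurable. Taking expectations and applying Lemma A.2 gives
$$\frac1n\sum_t\mathbb ED_t^r(\widehat q_t,p')\le3\sqrt{\frac{c_*}{na}}+\frac{5c_*}{na}+\frac4{aT^2}\lesssim\delta.\qquad\square$$

**Lemma A.4** (Cost of nesting). *For $p\in\mathcal A$, there is a deterministic set $\mathcal B\subset\mathcal A\cap[\alpha(p)/2,1-\alpha(p)/2]$ of at most $J$ levels such that, for every $r$,*
$$D_t^r(\widehat Q(p),p)\le\max_{p'\in\mathcal B}D_t^r(\widehat q_t(p'),p').$$

*Proof.* The signed error $(F_t(q)-p)/\alpha(p)$ is nondecreasing in $q$. It is nonincreasing in $p$, since it equals $F_t(q)/p-1$ for $p\le1/2$ and $1-(1-F_t(q))/(1-p)$ for $p\ge1/2$. The difference $q-Q_t(p)$ has the same monotonicity properties. Hence $D_t^r(q,p)\le D_t^r(q',p')$ in each of the cases
$$q'\ge q\ge Q_t(p),\ p'\le p,\qquad\text{or}\qquad q'\le q<Q_t(p),\ p'\ge p.$$

Let $p_-<p<p_+$ be the two levels used in (5). Then
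$$\min\{\widehat q_t(p),\widehat Q(p_+)\}\le\widehat Q(p)\le\max\{\widehat q_t(p),\widehat Q(p_-)\}.$$
So the loss of $\widehat Q(p)$ is at most the loss of $\widehat q_t(p)$ or that of one of the $\widehat Q(p_\pm)$ with $p_\pm\in(0,1)$, each taken at its own level.

Iterate this bound, and let $\mathcal B$ be the set of levels that can be reached. Each is the midpoint of a dyadic interval containing $p$ in its interior, so $|\mathcal B|\le J$. Each is also obtained by rounding $p$ up or down to a multiple of some $2^{-g}$. A nonzero downward rounding of $x$ is at least $x/2$. Applying this to $p$ and $1-p$ gives the stated range. $\square$

*Proof of Theorem 5.1.* Lemmas A.3 and A.4 with $r<0$ give
$$\mathbb E\bar e_t\le\mathbb Ee_t\le CJ\lesssim1,$$
where all losses are evaluated at $(\widehat Q(p),p)$. If $\epsilon\le1$, the same lemmas give $\mathbb ED_t^{\epsilon W}\lesssim\delta$. Since $\bar e_t\le D_t^{\epsilon W}+\epsilon$, we get $\mathbb E\bar e_t\lesssim\min\{1,\epsilon\}$ in all cases. This is the first claim.

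Under Assumption 3, $F_t(Q_t(p))=p$. If $\Gamma\epsilon\le1$, then $e_t\le D_t^{\epsilon W}+\Gamma\epsilon$. If $\Gamma\epsilon>1$, the bound $\mathbb Ee_t\lesssim1$ suffices. This proves the second claim. $\square$

## A.3. Proof of Theorem 5.2

We use two known results. Let $G$ be a standard Gaussian vector in $\mathbb R^d$.

*Gaussian comparison* (Bizeul & Klartag, 2025). If $X$ is log-concave with mean zero and identity covariance, and $\Phi:\mathbb R^d\to[0,\infty)$ is convex and positively homogeneous, then
$$\mathbb E\Phi(G)\le C\log^C(2d)\,\mathbb E\Phi(X).$$

*Sudakov's inequality* (see Vershynin, 2018). If $S\subset\mathbb R^d$ contains $M$ points at mutual distance at least $\eta$, then $\eta\sqrt{\log M}\le C\,\mathbb E\sup_{v\in S}\langle v,G\rangle$.

**Lemma A.5** (Entropy of the gaps). *In both cases of Theorem 5.2, $H(\eta)\lesssim\eta^{-2}$ for all $\eta>0$.*

*Proof.* Since $H(\eta)=0$ for $\eta\ge2\kappa$, assume $\eta<2\kappa$.

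In the log-concave case, an affine change of coordinates gives $X_t$ mean zero and identity covariance. Then
$$\mathcal H=\{\theta(1-\langle v,\cdot\rangle):0\le\theta\le1,\ v\in S\},\qquad S=\{v:\langle v,x\rangle\le1\text{ for all }x\in K\}.$$
The set $S$ contains zero and is bounded by (6). The function $\Phi(x)=\sup_{v\in S}\langle v,x\rangle$ satisfies $\Phi(X_t)\le1$ almost surely. The two results above therefore give an $(\eta/2)$-net of $S$ with logarithmic size at most $C\log^C(2d)/\eta^2$. Combining it with a grid of spacing $\eta/(4\kappa)$ for $\theta$ gives an $\eta$-net of $\mathcal H$ of the required size.

In the polyhedral case, write $K=\{g_1\ge0,\dots,g_M\ge0\}$ with $g_i$ affine and $\mathbb Eg_i(X_t)=1$. By Farkas' lemma, $\mathcal H$ is the convex hull of $0,1,g_1,\dots,g_M$. Each of these has norm at most $2\kappa$.

We now use Maurey's sampling argument. Given $h\in\mathcal H$, draw $k$ of these functions independently according to its convex weights. Their average has mean squared distance at most $4\kappa^2/k$ from $h$. Hence $H(\eta)\le\lceil4\kappa^2/\eta^2\rceil\log(M+2)$. $\square$

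*Proof of Theorem 5.2.* Lemma A.5 and (2) give $\delta_T(\alpha)\lesssim(\alpha T)^{-1/4}$. The volume bound $H(\eta)\le(d+1)\log(1+4\kappa/\eta)$ gives $\delta_T(\alpha)\lesssim\sqrt{d/(\alpha T)}$.

For the reverse inequality, a greedy choice and Hoeffding's inequality give, for each $k\ge1$, a set
$$\mathcal S_k\subset\{-1,1\}^k,\qquad \log|\mathcal S_k|\ge k/8,\qquad\text{with Hamming distances at least }k/4. \tag{8}$$
Take $K=[-\sqrt3,\sqrt3]^d$ and $k\le d$. The functions $1+\sum_{i\le k}s_ix_i/(\sqrt3k)$, for $s\in\mathcal S_k$, lie in $\mathcal H$ and are $(3k)^{-1/2}$-separated. Thus $H(\eta)\ge k/8$ whenever $k\le d$ and $k<1/(12\eta^2)$. It follows that $1+H(\eta)\ge c\min\{d,\eta^{-2}\}$, and (2) gives the claim. $\square$

## A.4. Proof of Theorem 5.3

We use the following result of Oliveira (2016). Let $Z_1,\dots,Z_k\in\mathbb R^{d+1}$ be i.i.d., with $\mathbb EZ_1Z_1^\top=I$ and $\mathbb E\langle v,Z_1\rangle^4\le B|v|^4$ for all $v$. If $k\ge CB(d+\log T)$, then $k^{-1}\sum_iZ_iZ_i^\top\succeq I/2$ with probability at least $1-1/T$.

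**Lemma A.6** (Estimating the location). *If $m$ is affine, least squares on $k\ge1$ independent observations satisfies $\mathbb E\min\{1,\rho/\sigma\}\lesssim\sqrt{d/k}+1/T$.*

*Proof.* We may assume $k\ge C\kappa^4(d+\log T)$, since otherwise the bound is trivial. Let $Z$ be the linear transform of $(1,X)$ with identity second-moment matrix, and let $\zeta=Y-m(X)$. By (6), Oliveira's result applies. On its event,
$$\rho\le\kappa\|\widehat f-m\|_2\le2\kappa\Big|\frac1k\sum_iZ_i\zeta_i\Big|.$$
The summands have mean zero. For each coordinate $Z^{(l)}$, Cauchy–Schwarz and (6) give
$$\mathbb E(Z^{(l)}\zeta)^2=\int_0^1\mathbb E\big[(Z^{(l)})^2R(u\mid X)^2\big]\,du\le24\kappa^4\sigma^2.$$
The average therefore has mean squared norm at most $24\kappa^4\sigma^2(d+1)/k$. $\square$

*Proof of Theorem 5.3.* If $k=0$, take $\widehat f=0$; the claim then follows from the bound $\lesssim1$ in Theorem 5.1. Otherwise, the training observations are at least $\tau$ apart from each other and from the stretch of data used by Algorithm 1.

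Replace the training observations, one at a time, by independent copies. This changes their joint law with that stretch by at most $k\beta(\tau)\le T^{-2}$ in total variation. Both losses are functions of these data and $N$, and are bounded by $1/\alpha\le T$. Their expectations thus change by at most $1/T$.

After the replacement, apply Theorem 5.1 conditionally on the training observations. Then use $W_\alpha\ge\sigma$, Lemma A.6 and $k\ge T/(4\tau)$. $\square$

## A.5. Proof of Theorem 5.4

Let $Z$ now be standard logistic, with density $f$ and survival function $S$. Put
$$z_\alpha=\log\frac{1-\alpha}\alpha,\qquad \psi(z)=\log(1+e^{z-z_\alpha}).$$
We use two families of increasing maps:
$$G_u(z)=z+u\quad(u\in\mathbb R;\ \text{location}),\qquad G_u(z)=z+u\psi(z)\quad(u\ge0;\ \text{tail}).$$
Let $P_u$ be the law of $G_u(Z)$. We have $0\le\psi''\le\psi'\le\min\{1,\psi\}$. Since $f(z)\le e^{-z}$, we also have $\mathbb E\psi(Z)^2\le C\alpha$.

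**Lemma A.7** (Information and loss). *In the location family, $\mathrm{KL}(P_u\|P_w)\le(u-w)^2/4$. In the tail family,*
$$\mathrm{KL}(P_u\|P_w)\le C\alpha(1+u)(u-w)^2,\qquad \Big|\frac{P_u((q,\infty))}\alpha-1\Big|\ge\frac{\min\{1,|q-G_u(z_\alpha)|\}}{11(1+u)}.$$
*The last bound holds in the location family without the factor $1+u$.*

*Proof.* Write $G_w^{-1}(G_u(z))=z+\varphi(z)$ and $V=-\log f$. The function $\varphi$ is Lipschitz, and $V''\le1/2$. A change of variables, Taylor's theorem and the identity $\mathbb E[V'(Z)\varphi(Z)]=\mathbb E\varphi'(Z)$ give
$$\mathrm{KL}(P_u\|P_w)=\mathbb E\big[V(Z+\varphi)-V(Z)-\log(1+\varphi')\big]\le\mathbb E\big[\varphi^2/4+\varphi'-\log(1+\varphi')\big].$$
In the location family, $\varphi=u-w$, which gives the first bound.

In the tail family, $G_w'\ge1$ implies $|\varphi|\le|u-w|\psi$. Put
$$y=\log(1+\varphi'(z))=\log(1+u\psi'(z))-\log\big(1+w\psi'(z+\varphi(z))\big).$$
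The function $\log(1+w\psi')$ is 1-Lipschitz, so $|y|\le|u-w|\psi'+|\varphi|\le2|u-w|\psi$. Also $e^y\le1+u$, so $e^y-1-y\le(1+u)y^2/2$. Taking expectations gives the second bound.

Finally, $f=S(1-S)\ge\alpha/11$ on $[z_\alpha-1,z_\alpha+1]$. Hence $|S(z)/\alpha-1|\ge\min\{1,|z-z_\alpha|\}/11$. Apply this at $z=G_u^{-1}(q)$, using $G_u'\le1+u$ in the tail family and $G_u'=1$ in the location family. $\square$

Our models take $Y=G_{u(X)}(Z)$, with $u$ affine and $Z$ independent of $X$. In the tail family we require $u\ge0$ on $K$ and $\|u\|_2\le2$.

These models belong to the class in Theorem 5.4. Their means and quantiles are affine, their quantiles do not cross on $K$, and $1\le W_\alpha\le C\log T$. Since $G_u'\ge1$, the density is at most $e\alpha$ within distance one of the target quantile. Thus Assumption 3 holds with $\Gamma=C\log T$. The target quantile is $z_\alpha+u(x)$ in the location family and $z_\alpha+u(x)\log2$ in the tail family.

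**Lemma A.8** (Reduction to testing). *Let $\mu$ satisfy Assumption 2. Let $g_1,\dots,g_M$, with $M\ge2$, be affine functions whose mutual $L^2(\mu)$ distances lie in $[r,1/(4\kappa)]$. Let $\mathbb P_0,\dots,\mathbb P_M$ be laws with $T\,\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(\log M)/6$ for every $j$. Then every estimator $\widehat q(\cdot)$ based on $T$ independent observations satisfies*
$$\max_{j\ge1}\ \mathbb E_j\int\min\{1,|\widehat q-g_j|\}\,d\mu\ge\frac r{32\kappa}.$$

*Proof.* The integral defines a distance. By (6) and $\min\{1,x\}\ge x-x^2$, the $g_j$ are $r/(4\kappa)$-separated in it.

Decode $j$ by the nearest $g_j$, and let $s$ be the average probability of success. Under $\mathbb P_0$, the decoder matches an independent uniform index with probability $1/M$. Data processing therefore bounds the binary divergence $\mathrm{kl}(s,1/M)$ by $(\log M)/6$.

But $\mathrm{kl}(3/4,1/M)>(\log M)/6$. For $M=2$ this is a direct computation, and for $M\ge3$ it follows from $\mathrm{kl}(3/4,1/M)\ge\frac34\log M-0.57$. Hence $s<3/4$. Each decoding error costs at least $r/(8\kappa)$. $\square$

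**Lemma A.9** (A local packing). *Let $\delta=\delta_T(\alpha)$. There are $M\ge2$, $s\ge\min\{1,\delta/2\}$ and $h_0,\dots,h_M\in\mathcal H$ such that $\log M\gtrsim\alpha T\delta^2$, and $h_1,\dots,h_M$ are $s$-separated and within $2s$ of $h_0$.*

*Proof.* Let $\eta=\delta/2$. By (2), $1+H(\eta)>\alpha T\delta^2/4$. If $H(\eta)<1$, take $M=2$, $s=1$, $h_0=h_1=0$ and $h_2=1$.

Otherwise $H(\eta)\ge\alpha T\delta^2/8$. Since $H$ vanishes from $2\kappa$ onward, telescoping gives some $s=2^i\eta$, $i\ge0$, with
$$H(s)-H(2s)\ge\frac{H(\eta)}{\lceil\log_2(2\kappa/\eta)\rceil}\gtrsim\alpha T\delta^2.$$
Cover $\mathcal H$ by $e^{H(2s)}$ balls of radius $2s$ centered in $\mathcal H$. In each ball, take a maximal $s$-separated subset of $\mathcal H$. Their union is an $s$-net, so one of them has at least $e^{H(s)-H(2s)}>1$ elements. $\square$

*Proof of Theorem 5.4.* **(i)** Standardize the features to have mean zero and identity covariance.

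First use the location family with $u_s(x)=r\langle s,x\rangle/\sqrt d$, for $s\in\mathcal S_d$ from (8), and reference $u=0$. The mutual distances lie in $[r,2r]$, and each divergence per observation is at most $r^2/4$. Lemma A.8 applies with $r=c\kappa^{-1}\sqrt{d/T}$. Lemma A.7 and $W_\alpha\le C\log T$ then give $\sup\mathbb E\bar e_t\gtrsim\sqrt{d/T}$.

Next use the tail family and the packing of Lemma A.9. For $r\le s/\kappa$, put
$$u_j=\frac1\kappa\Big[h_0+\frac{\kappa r}s(h_j-h_0)\Big],\qquad j=0,\dots,M.$$
By convexity, $\kappa u_j\in\mathcal H$. Hence $u_j\ge0$ on $K$, $\|u_j\|_2\le2$ and $\|u_j\|_{\psi_1}\le1$. The functions $u_1,\dots,u_M$ are $r$-separated and within $2r$ of $u_0$. By Lemma A.7, Cauchy–Schwarz and (6), each divergence per observation from the model $u_0$ is at most
$$C\alpha\,\mathbb E\big[(1+u_j)(u_j-u_0)^2\big]\le C\kappa^2\alpha r^2.$$

We have $T^{-1/2}\le\delta\le2\kappa$. Thus $r=\delta/(\kappa\log T)^C$, with $C$ large enough, satisfies $r\le s/\kappa$ and the conditions of Lemma A.8. For some $j$, with target quantile $g_j=z_\alpha+u_j\log2$,
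$$\mathbb E_j\min\{1,|\widehat q(X_t)-g_j(X_t)|\}\ge cr/\kappa.$$
For $L'=C\log(\kappa T)$ with $C$ large enough, the event $u_j(X_t)>L'$ has probability at most half this amount. Outside that event, Lemma A.7 and $W_\alpha\le C\log T$ give $\bar e_t\gtrsim\min\{1,|\widehat q(X_t)-g_j(X_t)|\}$. Hence $\sup\mathbb E\bar e_t\gtrsim\delta$. The two lower bounds together prove (i).

**(ii)** Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^d$, for which $\kappa\le C$. With $c$ sufficiently small, put
$$r=c\min\Big\{\sqrt{\frac d{\alpha T}},\frac1{\sqrt{\log T}}\Big\},\qquad u_s(x)=\frac12+\frac{r\langle s,x\rangle}{\sqrt d},\quad s\in\mathcal S_d.$$
Let $K_s$ be the part of the cube where $0\le u_s\le1$. It is a convex polytope, and Hoeffding's inequality gives $\mu(K_s)\ge1-2T^{-2}$.

Model $s$ has features uniform on $K_s$ and uses the tail family with $u_s$. The reference model has feature law $\mu$ and $u=1/2$. The chain rule and Lemma A.7 give
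$$T\,\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le-T\log\mu(K_s)+C\alpha Tr^2\le\frac d{48}\le\frac{\log|\mathcal S_d|}6.$$
By Lemma A.8, for some $s$ the expected truncated distance from $\widehat q$ to the target quantile, integrated against $\mu$, is at least a universal constant times $r$.

Integrating against the uniform law on $K_s$ instead lowers this by at most $2T^{-2}$, which is negligible relative to $r$. On $K_s$ we have $u_s\le1$, so Lemma A.7 bounds $e_t$ below by $1/22$ times the truncated distance. This proves (ii). $\square$
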